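# On obtaining efficient estimators from convergence rates for smooth functionals of a density

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density of a sum of two squared observations can be estimated at the rate $\sqrt{n/\log n}$, and Schick and Wefelmeyer proved that it can be estimated efficiently. We show that for smooth functionals a result of the first kind implies one of the second kind on a smoother class. Let a bounded functional have a bounded $k$-th derivative on an open set of Hölder densities of order $s_0$ on $[0,1]^d$, bounded away from zero and infinity. Suppose that some estimator, about which nothing else is known, has error $n^{-1/2+o(1)}$ uniformly on this set. If $k(s-s_0)>s+d/2$, we convert it into an estimator that attains the information bound at every density of order $s$ in the set at which the bound is finite. Where the bound is infinite, the new estimator has the locally optimal rate, and it is efficient at this nonstandard rate whenever any estimator is. For functionals with bounded derivatives of all orders, every $s>s_0$ is allowed. The conclusion fails in general if $k(s-s_0)<s+d/2$.

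*Key words:* Efficient estimator, least favorable submodel, nonstandard convergence rates, one-step estimator, Hoeffding decomposition

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with common density $f$, and consider estimating a real-valued functional $\phi(f)$. An example, due to Frees (1994), is the density $p(z)$ of a function of several observations at a point $z$. Take the function $X_1^2+X_2^2$, let $0<z<1$, and let $f$ be positive, continuous and of bounded variation on $[0,1]$. Schick and Wefelmeyer (2009) showed that a local U-statistic $\hat p$ satisfies

$$\sqrt{\frac n{\log n}}\big(\hat p(z)-p(z)\big)\xrightarrow{d}N(0,v(f)),\qquad v(f)=\frac{f^2(0)f(\sqrt z)}{2\sqrt z}. \tag{1.1}$$

The classical information bound is infinite here. Nevertheless, Schick and Wefelmeyer (2012) constructed a least favorable submodel and proved that $\hat p(z)$ is efficient in the sense of Hájek and Le Cam.

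Is the step from a rate to efficiency special to this functional? In a regular parametric model it is automatic, since Le Cam's one-step method turns any $\sqrt n$-consistent estimator of the parameter into an efficient one. In infinite dimensions one also needs an estimator of the influence function with negligible bias; see Schick (1986) and Klaassen (1987). This bias condition is the main difficulty. Neither a finite information bound nor smoothness of $\phi$ guarantees it, as Ritov and Bickel (1990) showed for $\int f^2$.

The usual remedy is to estimate the higher-order terms in a Taylor expansion of $\phi$. Bickel and Ritov (1988), Birgé and Massart (1995) and Laurent (1996) do this for integral functionals, Robins et al. (2008) for functionals with higher-order influence functions, and Chaubet and Divol (2025) for spectral functionals. General smooth functionals are treated by Ibragimov, Nemirovskii and Khas'minskii (1987) and Nemirovski (2000) in Gaussian white noise, and by Koltchinskii and Li (2023) for Banach-valued parameters. These constructions work directly with the higher derivatives of $\phi$, under assumptions that make them estimable.

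Here we show that knowing a rate is enough. Suppose $\phi$ is smooth and can be estimated with error $n^{-1/2+o(1)}$ on an open set of densities. Then the nonlinear part of $\phi$ can be estimated with error $o(n^{-1/2})$ on a smoother class. The given estimator need not be regular or have a limit distribution, and its bias may be as large as its error. In particular, if $\phi$ has bounded derivatives of all orders and a finite information bound, then efficient estimation is possible at all Hölder orders above the threshold for the rate $n^{-1/2+o(1)}$. Above the threshold, a logarithmic factor in a rate is either removable or forced by the first derivative of $\phi$, as it is in (1.1).

The idea is to magnify the error of a pilot estimator $\hat f$. We have no observations from the density $\hat f+t(f-\hat f)$ when $t>1$. But a U-statistic with a signed kernel reproduces, from observations with density $f$, the accuracy that the given estimator would have with about $n/t^2$ such observations. Magnification thus multiplies the estimation error by $t$, while it multiplies the quadratic term of $\phi$ by $t^2$. Scaling back gains a factor $t$.

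Section 2 states the result and Section 3 proves it. Section 4 shows that the smoothness condition is sharp, except possibly for the case of equality. Section 5 returns to sums of squares.

## 2. Result

All densities and integrals are with respect to a probability measure $\mu$. Let $A\subset B$ be normed spaces of bounded measurable functions with integral zero. We assume $\|g\|_\infty\le C\|g\|_B$ on $B$ and $\|g\|_B\le C\|g\|_A$ on $A$. Let $\mathscr U$ be an open subset of $1+B$ whose elements satisfy $c_0\le f\le 1/c_0$ for some $c_0>0$. Our model is the smoother class

$$\mathscr F=\mathscr U\cap(1+A),$$

which we assume nonempty. We use three conditions, with an integer $k\ge2$ and a number $\delta>0$.

**(S)** The functional $\phi$ is bounded and $k$ times Fréchet differentiable on $\mathscr U$ in the norm of $B$, and its $k$-th derivative is bounded.

**(R)** There are estimators $\tilde T_n$ and numbers $r_n$, with $r_n=O(n^{-1/2+\epsilon})$ for every $\epsilon>0$, such that for large $n$

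$$\sup_{f\in\mathscr U}P_f\big(|\tilde T_n-\phi(f)|>r_n\big)\le 1/4 .$$

**(P)** We have $\|g\|_B\le Cn^{-\delta}$ whenever $\|g\|_A\le1$ and $n\int g^2\le1$. There are estimators $\hat f_n$ with countably many values in $1+A$ such that, for each $f\in\mathscr F$,

$$\|\hat f_n-f\|_B=O_P(n^{-\delta}),\qquad \|\hat f_n-f\|_A=O_P(1).$$

Condition (P) does not involve $\phi$. Countability is assumed only to avoid questions of measurability.

Write $\dot\phi_f$ for the first derivative of $\phi$ at $f$. For $f\in\mathscr U$ and $g\in A$ set

$$|g|_{n,f}^2=n\int \frac{g^2}{f}+\|g\|_A^2,\qquad \rho_n(f)=\sup\{\dot\phi_f(g):|g|_{n,f}\le1\}.$$

The sequence $\sqrt n\rho_n(f)$ is nondecreasing, with limit

$$\sigma(f)=\sup\Big\{\dot\phi_f(g):g\in A,\ \int g^2/f\le1\Big\}\in[0,\infty].$$

The number $\sigma^2(f)$ is the classical information bound in $\mathscr F$.

We use the efficiency concept of Schick and Wefelmeyer (2012), but require regularity in all directions. Call a sequence $g_n\in A$ *local* at $f$ if $|g_n|_{n,f}$ is bounded. By (P), the density $f+g_n$ then eventually belongs to $\mathscr F$. An estimator $T_n$ is *efficient* at $f$ with rate $a_n$ if the following two statements hold.

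**(E1)** For every local sequence, $a_n(T_n-\phi(f+g_n))\xrightarrow{d}N(0,1)$ under $f+g_n$.

**(E2)** There are $g_n^*\in A$ with $\|g_n^*\|_A\to0$, $\ n\int (g_n^*)^2/f\to1$ and

$$a_n\big(\phi(f+tg_n^*)-\phi(f)\big)\to t,\qquad t\in\mathbb R.$$

Since $\|g_n^*\|_\infty\to0$, the submodel $f+tg_n^*$ is locally asymptotically normal with information one. By the convolution theorem, every estimator that is regular along it at the rate $a_n$ has a limit of the form $N(0,1)*M$; see Bickel et al. (1998). Hence the submodel is least favorable, and the limit in (E1) cannot be improved.

**Theorem 1.** *Suppose (S), (R) and (P) hold with $k\delta>1/2$. Then there is one estimator $\hat\phi_n$ with the following properties at every $f\in\mathscr F$.*

*(a) If $\sigma(f)$ is finite, then*

$$\sqrt n(\hat\phi_n-\phi(f))\xrightarrow{d}N(0,\sigma^2(f)).$$

*If $r_n=O(n^{-1/2})$, then $\sigma(f)$ is always finite.*

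*(b) If $0<\sigma(f)\le\infty$, then $\hat\phi_n-\phi(f)=O_P(\rho_n(f))$. This rate is locally optimal: for every estimator $T_n$, every $\epsilon\in(0,1/2]$ and all large $n$,*

$$\sup_{|g|_{n,f}\le\epsilon}P_{f+g}\big(|T_n-\phi(f+g)|>\epsilon\rho_n(f)/5\big)>1/4 .$$

*(c) If $0<\sigma(f)\le\infty$, the following are equivalent.*

*(i) Some estimator, possibly depending on $f$, is efficient at $f$ with some rate.*

*(ii) The sequence $\sqrt n\rho_n(f)$ is slowly varying.*

*(iii) The estimator $\hat\phi_n$ is efficient at $f$ with rate $1/\rho_n(f)$.*

Statement (ii) holds automatically when $0<\sigma(f)<\infty$. The proof also gives a ratio-consistent estimator of $\rho_n(f)$, so (iii) yields Wald intervals.

Our main example is the Hölder scale on $[0,1]^d$. Take an orthonormal boundary-corrected wavelet basis $e_{ji}$, $j\ge j_0$, $1\le i\le N_j$, of sufficiently high regularity; see Section 4.3 of Giné and Nickl (2016). Then $N_j\asymp2^{jd}$ and $\sum_i|e_{ji}|\le C2^{jd/2}$. We include the scaling functions in level $j_0$, so that its span contains the constants. Set

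$$\|g\|_{(s)}=\sup_{j,i}\,2^{j(s+d/2)}\Big|\int ge_{ji}\Big| .$$

This is equivalent to the Hölder norm for noninteger $s$ and to the Zygmund norm for integer $s$. Let $H^s$ be the space of continuous $g$ with $\int g=0$ and $\|g\|_{(s)}<\infty$.

**Corollary 1.** *Let $0<s_0<s$, $B=H^{s_0}$ and $A=H^s$. Suppose (S) and (R) hold and*

$$k(s-s_0)>s+d/2 . \tag{2.1}$$

*Then the conclusions of Theorem 1 hold. If (R) holds and (S) holds for all $k$, they therefore hold for each $s>s_0$.*

*Proof.* It suffices to verify (P) for every $\delta<(s-s_0)/(2s+d)$. If $\|g\|_{(s)}\le1$ and $n\int g^2\le1$, then

$$\Big|\int ge_{ji}\Big|\le\min\big(n^{-1/2},2^{-j(s+d/2)}\big), \tag{2.2}$$

and so $\|g\|_{(s_0)}\le n^{-(s-s_0)/(2s+d)}$.

For $\hat f_n$ take the wavelet projection estimator up to a level $J$ with $2^{J(2s+d)}\asymp n/\log n$. It integrates to one. By Bernstein's inequality, the largest error among its coefficients is $O_P(\sqrt{\log n/n})$. Hence $\|\hat f_n-f\|_{(s)}=O_P(1)$ and $\|\hat f_n-f\|_{(s_0)}=O_P(2^{-J(s-s_0)})$. Its values lie in a finite-dimensional affine subspace of $1+A$, so we can round it to a countable dense subset without changing these bounds. ∎

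## 3. Proof of Theorem 1

The first lemma is the magnification step. It is well known that averaging over subsamples damps the higher terms of the decomposition of Hoeffding (1948). We use this damping to offset the growth of those terms under extrapolation.

**Lemma 1.** *Let $P$ and $P_0$ be probability measures and $t\ge1$. Suppose $P_t=P_0+t(P-P_0)$ is a probability measure with $P\le KP_t$. For a bounded symmetric function $T$ of $m$ arguments, set*

$$T^{[t]}(x_1,\dots,x_m)=\int T\,d\bigotimes_{i=1}^m\big(t\delta_{x_i}+(1-t)P_0\big),$$

*where $\delta_x$ is the point mass at $x$. Let $U$ be the U-statistic with kernel $T^{[t]}$ based on $n\ge Kt^2m$ observations from $P$. Then*

$$E_PU=E_{P_t}T,\qquad \operatorname{Var}_PU\le\operatorname{Var}_{P_t}T .$$

*Proof.* Write the Hoeffding decomposition of $T$ under $P_t$ as $T=\sum_I T_{|I|}(x_I)$, with $I$ running through the subsets of $\{1,\dots,m\}$. Here $T_0=E_{P_t}T$, and for $l\ge1$ the kernel $T_l$ has $P_t$-integral zero in each argument. The signed measure $t\delta_x+(1-t)P_0$ has mass one and equals $P_t+t(\delta_x-P)$. Therefore

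$$T^{[t]}=\sum_I t^{|I|}\bar T_{|I|}(x_I),\qquad \bar T_l(x_1,\dots,x_l)=\int T_l\,d\bigotimes_{i=1}^l(\delta_{x_i}-P).$$

This is the Hoeffding decomposition of $T^{[t]}$ under $P$, and its constant term is $T_0$. The kernel $\bar T_l$ is an orthogonal projection of $T_l$ in $L_2(P^l)$, so

$$\int\bar T_l^2\,dP^l\le\int T_l^2\,dP^l\le K^l\int T_l^2\,dP_t^l .$$

With $\binom ml/\binom nl\le(m/n)^l$ we obtain

$$\operatorname{Var}_PU=\sum_{l=1}^m\frac{\binom ml^2}{\binom nl}t^{2l}\int\bar T_l^2\,dP^l\le\sum_{l=1}^m\Big(\frac{Kt^2m}n\Big)^l\binom ml\int T_l^2\,dP_t^l\le\operatorname{Var}_{P_t}T .\qquad∎$$

The second lemma scales back by polynomial interpolation.

**Lemma 2.** *Let $l\ge1$ and $\tau\ge1$, and let $F$ satisfy $|F^{(l)}|\le M$ on $[0,l\tau]$. Then*

$$|F(1)-F(0)|\le C_l\Big(\tau^{-1}\max_{1\le j\le l}|F(j\tau)|+M\tau^{l-1}\Big). \tag{3.1}$$

*If $l\ge2$, there are weights $w_j$ depending only on $l$ and $\tau$, with $|w_j|\le C_l\tau^{-2}$, such that*

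$$\Big|F(1)-F(0)-F'(0)-\sum_{j=1}^lw_jF(j\tau)\Big|\le C_lM\tau^{l-2}. \tag{3.2}$$

*Proof.* Let $L_1,\dots,L_l$ be the Lagrange polynomials for the nodes $1,\dots,l$. Set

$$w_j'=L_j(1/\tau)-L_j(0)=O(\tau^{-1}),\qquad w_j=w_j'-L_j'(0)/\tau=O(\tau^{-2}).$$

A polynomial $Q$ of degree less than $l$ satisfies $Q(t)=\sum_jL_j(t/\tau)Q(j\tau)$. Hence $Q(1)-Q(0)=\sum_jw_j'Q(j\tau)$ and $Q(1)-Q(0)-Q'(0)=\sum_jw_jQ(j\tau)$. Take for $Q$ the Taylor polynomial of $F$ at zero and use $|F(t)-Q(t)|\le Mt^l$. ∎

We now fix the tuning constants. Compute the pilot estimator $\hat f$ from the last $\lfloor n/\log n\rfloor$ observations, and replace it by a fixed element of $\mathscr F$ if it falls outside $\mathscr U$. After decreasing $\delta$ slightly, we still have $k\delta>1/2$ and the first part of (P), and $\|\hat f-f\|_B=O_P(n^{-\delta})$. Choose $\eta$ with

$$0<\eta<\min(\delta,1/2),\qquad (k-1)\eta\le k\delta-1/2,$$

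and set $\tau=n^\eta$ and $\varepsilon_n=n^{-1/2-\eta/2}$. Then

$$\tau^{k-2}n^{-k\delta}\le\varepsilon_n,\qquad r_n/\tau=O(\varepsilon_n). \tag{3.3}$$

Fix $f\in\mathscr F$ and write $\rho_n=\rho_n(f)$. For a constant $M$ let

$$\mathscr V_n=\{h\in\mathscr U:\|h-f\|_B\le Mn^{-\delta}\}.$$

A star on a norm denotes the dual norm for linear functionals on $A$.

We use the following two-point argument. If $n\int g^2/h\le1/4$, the chi-square divergence between the sample distributions under $h+g$ and $h$ is at most $e^{1/4}-1<1$. Their total variation distance is then less than $1/2$. If an estimator is within $r$ of the true value with probability at least $3/4$ under both densities, the two events must intersect, and hence

$$|\phi(h+g)-\phi(h)|\le2r. \tag{3.4}$$

**Lemma 3.** *We have $\rho_n=O(r_n+n^{-k\delta})$ and, for each $M$,*

$$\sup_{h\in\mathscr V_n}|\dot\phi_h-\dot\phi_f|_{n,f}^*=O(\varepsilon_n). \tag{3.5}$$

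*For every local sequence,*

$$\phi(f+g_n)-\phi(f)=\dot\phi_f(g_n)+O(\varepsilon_n). \tag{3.6}$$

*Proof.* The norms $|\cdot|_{n,h}$ are equivalent, uniformly in $n$ and $h\in\mathscr U$. By (P), the bound $|g|_{n,h}\le1$ implies $\|g\|_B\le Cn^{-\delta}$. Let $\mathscr V$ be a $B$-ball around $f$ such that the concentric ball of twice the radius lies in $\mathscr U$.

For $h\in\mathscr V$ and $|g|_{n,h}\le1$, set $F(t)=\phi(h+tg/(2k))-\phi(h)$. For large $n$, condition (R) and (3.4) give $|F|\le2r_n$ on $[0,k]$, and (S) gives $|F^{(k)}|\le Cn^{-k\delta}$. Now (3.2), applied with $l=k$ and with $1$ in place of $\tau$, bounds $F'(0)$. We obtain

$$\sup_{h\in\mathscr V}\rho_n(h)\le C(r_n+n^{-k\delta}).$$

Next let $h\in\mathscr V_n$ and $|g|_{n,f}\le1$, and set $F(t)=\dot\phi_{f+t(h-f)}(g)$. Since $\eta<\delta$, the densities $f+t(h-f)$ with $0\le t\le k\tau$ eventually lie in $\mathscr V$. On this interval $|F|\le C(r_n+n^{-k\delta})$ and $|F^{(k-1)}|\le Cn^{-k\delta}$. Then (3.1) with $l=k-1$ and (3.3) give (3.5). Relation (3.6) follows from (3.5) and the mean value theorem. ∎

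For the linear part of $\phi$ we balance bias and variance, as in the minimax theory of linear functionals; see Donoho (1994). Identify $\psi\in L_2(\mu)$ with the functional $g\mapsto\int\psi g$. For $h\in\mathscr U$ and a bounded linear functional $\ell$ on $A$,

$$\big(|\ell|_{n,h}^*\big)^2=\min_{\psi\in L_2(\mu)}\Big\{\frac1n\operatorname{Var}_h\psi+\big(\|\ell-\psi\|_A^*\big)^2\Big\}. \tag{3.7}$$

Indeed, the Cauchy–Schwarz inequality bounds the left side by the expression in braces. For equality, embed $A$ isometrically into $L_2(h)\oplus A$ by $g\mapsto(\sqrt n\,g/h,g)$ and extend $\ell$ by the Hahn–Banach theorem.

Let $\psi_{n,h}$ be a minimizer for $\ell=\dot\phi_h$, centered so that $\int\psi_{n,h}h=0$. Set $\beta_n(h)=\|\dot\phi_h-\psi_{n,h}\|_A^*$. Then

$$\rho_n^2(h)=\frac1n\operatorname{Var}_h\psi_{n,h}+\beta_n^2(h). \tag{3.8}$$

**Lemma 4.** *If $\sigma(f)>0$, then $\varepsilon_n=o(\rho_n)$ and, uniformly in $h\in\mathscr V_n$,*

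$$\rho_n(h)/\rho_n\to1,\qquad \operatorname{Var}_f(\psi_{n,h}-\psi_{n,f})=o(n\rho_n^2),\qquad \beta_n(h)=\beta_n(f)+o(\rho_n).$$

*Proof.* Since $\sqrt n\rho_n$ is positive and nondecreasing, $\varepsilon_n=o(\rho_n)$. The first relation follows from (3.5) and the uniform convergence of $h/f$ to one.

Let $J(\psi)$ be the expression in braces in (3.7) for the density $f$ and $\ell=\dot\phi_f$. By (3.5) and (3.7), there is a $\psi'$ with

$$\frac1n\operatorname{Var}_f\psi'+\big(\|\dot\phi_f-\dot\phi_h-\psi'\|_A^*\big)^2=o(\rho_n^2).$$

The triangle inequality and (3.8) give $J(\psi_{n,h}+\psi')\le(1+o(1))\rho_n^2$. On the other hand, $J$ is at least $\rho_n^2$ at the midpoint of any $\psi$ and $\psi_{n,f}$. The parallelogram identity for its first term and convexity of its second term then give

$$J(\psi)-\rho_n^2\ge\frac1{2n}\operatorname{Var}_f(\psi-\psi_{n,f}).$$

Taking $\psi=\psi_{n,h}+\psi'$ proves the second relation. The third follows from the first two and (3.8). ∎

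**The estimator.** We first replace (R) by a bound on the mean squared error. Divide $m$ observations into $\lceil8\log m\rceil$ blocks of equal size, discarding any remainder. Compute the estimator of (R) on each block and take the median. Truncate it at $\pm\sup|\phi|$ and symmetrize. Call the result $\bar\phi_m$. By Hoeffding's inequality, the probability that at least half of the blocks violate their error bound is at most $1/m$. Thus

$$\sup_{h\in\mathscr U}E_h(\bar\phi_m-\phi(h))^2=O(m^{-1+\epsilon})\quad\text{for every }\epsilon>0. \tag{3.9}$$

Set $n'=n-\lfloor n/\log n\rfloor$ and $m=\lfloor c_0^2n'/(k\tau)^2\rfloor$. Let $U_j$ be the U-statistic of Lemma 1 based on $X_1,\dots,X_{n'}$, with $T=\bar\phi_m$, $t=j\tau$, and $P_0$ the distribution with density $\hat f$. With the weights of Lemma 2 for $l=k$, define

$$\hat\phi_n=\phi(\hat f)+\frac1{n'}\sum_{i=1}^{n'}\psi_{n,\hat f}(X_i)+\sum_{j=1}^kw_jU_j .$$

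The first two terms form a one-step estimator. We show that the third removes its nonlinear bias.

Condition on $\hat f$, and assume $\hat f\in\mathscr V_n$ and $\|\hat f-f\|_A\le M$. For large $M$ and $n$, this event has probability arbitrarily close to one. Set $F(t)=\phi(\hat f+t(f-\hat f))$. For $0\le t\le k\tau$ the argument eventually lies in $\mathscr U$. Lemma 1 therefore applies with $K=c_0^{-2}$, and (3.9) gives

$$E\big[(U_j-F(j\tau))^2\,\big|\,\hat f\,\big]=O(\tau^2n^{-1+\eta}).$$

Since $w_j=O(\tau^{-2})$, we get $\sum_jw_j(U_j-F(j\tau))=O_P(\varepsilon_n)$. Also $|F^{(k)}|\le Cn^{-k\delta}$. Hence (3.2) and (3.3) yield

$$\sum_{j=1}^kw_jU_j=\phi(f)-\phi(\hat f)-\dot\phi_{\hat f}(f-\hat f)+O_P(\varepsilon_n).$$

The conditional mean of $\psi_{n,\hat f}(X_1)$ is $\int\psi_{n,\hat f}(f-\hat f)$. It differs from $\dot\phi_{\hat f}(f-\hat f)$ by at most $M\beta_n(\hat f)$. Consequently

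$$\hat\phi_n-\phi(f)=\frac1{n'}\sum_{i=1}^{n'}\Big(\psi_{n,\hat f}(X_i)-\int\psi_{n,\hat f}f\Big)+O_P\big(\beta_n(\hat f)+\varepsilon_n\big). \tag{3.10}$$

If $\sigma(f)=0$, then (3.5) gives $\rho_n(\hat f)=O_P(\varepsilon_n)$. By (3.8) and (3.10), the error of $\hat\phi_n$ is then $o_P(n^{-1/2})$, as claimed in (a).

From now on let $\sigma(f)>0$. Lemma 4, a conditional variance bound and $n'/n\to1$ turn (3.10) into

$$\hat\phi_n-\phi(f)=\frac1n\sum_{i=1}^n\psi_{n,f}(X_i)+O_P(\beta_n(f))+o_P(\rho_n). \tag{3.11}$$

Lemma 4 also shows that $\rho_n(\hat f)/\rho_n\to1$ in probability.

**Proof of (b).** The upper bound follows from (3.8) and (3.11). For the lower bound, choose $g_n$ with $|g_n|_{n,f}\le\epsilon$ and $\dot\phi_f(g_n)\ge\epsilon\rho_n/2$. By (3.6), eventually $\phi(f+g_n)-\phi(f)>2\epsilon\rho_n/5$. Now apply (3.4) to $f$ and $f+g_n$.

**Proof of (c).** Clearly (iii) implies (i).

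Assume (ii). A diagonal argument gives integers $l_n\to\infty$ with $l_n/n\to0$ and $\sqrt{l_n}\rho_{l_n}\sim\sqrt n\rho_n$. Choose $u_n\in A$ with $|u_n|_{l_n,f}\le1$ and $\dot\phi_f(u_n)\sim\rho_{l_n}$, and set $g_n^*=\sqrt{l_n/n}\,u_n$. Then

$$\|g_n^*\|_A\to0,\qquad n\int(g_n^*)^2/f\le1,\qquad \dot\phi_f(g_n^*)\sim\rho_n .$$

Since $\beta_n(f)\le\rho_n$, we also have $\int\psi_{n,f}g_n^*\sim\rho_n$. The two functions

$$\chi_n=\sqrt n\,g_n^*/f\qquad\text{and}\qquad \psi_{n,f}/(\sqrt n\rho_n)$$

have norm at most one in $L_2(f)$, and their inner product tends to one. So their norms tend to one and their difference tends to zero. Together with (3.6), this proves (E2) for $a_n=1/\rho_n$. By (3.8), it also gives $\beta_n(f)=o(\rho_n)$. Thus (3.11) becomes

$$\frac{\hat\phi_n-\phi(f)}{\rho_n}=\frac1{\sqrt n}\sum_{i=1}^n\chi_n(X_i)+o_P(1). \tag{3.12}$$

Let $g_n$ be local. The likelihood ratio of the sample under $f+g_n$ has the bounded second moment $(1+\int g_n^2/f)^n$. Hence (3.12) persists under $f+g_n$. Under this density the normalized sum has mean

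$$\sqrt n\int\chi_ng_n=\frac{\dot\phi_f(g_n)}{\rho_n}+o(1)=\frac{\phi(f+g_n)-\phi(f)}{\rho_n}+o(1).$$

Its variance tends to one because $\|g_n\|_\infty\to0$. The Lindeberg condition holds because $\|\chi_n\|_\infty=o(\sqrt n)$. This proves (E1), and hence (iii).

Finally assume (i), with rate $a_n$. By (E1) and the lower bound in (b), the sequence $a_n\rho_n$ is bounded. Hence $a_n\varepsilon_n\to0$. Let $g_n$ be local, and pass to any subsequence along which $n\int g_n^2/f\to v^2$ and $a_n\dot\phi_f(g_n)\to\gamma$.

If $v>0$, the submodel $f+tg_n$ is locally asymptotically normal with information $v^2$. Then (3.6), (E1) and the convolution theorem give $|\gamma|\le v$. If $v=0$, the sample distributions under $f$ and $f+g_n$ merge in total variation, and (E1) forces $\gamma=0$. Therefore

$$a_n\dot\phi_f(g_n)\le\Big(n\int g_n^2/f\Big)^{1/2}+o(1).$$

Fix $\lambda>0$ and apply this to near-maximizers in the definition of $\rho_{\lfloor\lambda n\rfloor}$. We get $\limsup a_n\rho_{\lfloor\lambda n\rfloor}\le\lambda^{-1/2}$. The sequence in (E2) satisfies $|g_n^*|_{\lfloor\lambda n\rfloor,f}\to\sqrt\lambda$ and $a_n\dot\phi_f(g_n^*)\to1$, which gives the matching lower bound. Thus $a_n\rho_{\lfloor\lambda n\rfloor}\to\lambda^{-1/2}$ for all $\lambda>0$, and (ii) follows.

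**Proof of (a).** If $0<\sigma(f)<\infty$, then $\sqrt n\rho_n\to\sigma(f)$ and (c) applies. If $r_n=O(n^{-1/2})$, then $\sqrt n\rho_n$ is bounded by Lemma 3. ∎

The estimator depends on the two spaces and on $k$ and $\delta$. We make no claim that it can be computed quickly.

## 4. Sharpness

Condition (2.1) cannot be weakened beyond the case of equality, which we leave open. The example adapts the method by which Nemirovski (2000) obtains lower bounds for smooth functionals, using bumps placed on a code.

**Theorem 2.** *Let $0<s_0\le s$, $k\ge2$ and $k(s-s_0)<s+d/2$. Let $B=H^{s_0}$, $A=H^s$ and $\mathscr U=\{f\in1+B:\|f-1\|_\infty<1/2\}$. There is a functional satisfying (S), and (R) with $r_n=Cn^{-1/2}$, for which no estimator satisfies*

$$\sqrt n(T_n-\phi(f))\xrightarrow{d}N(0,\sigma^2(f))\quad\text{for all }f\in\mathscr F, \tag{4.1}$$

*although $0<\sigma(f)<\infty$ for all $f$. If $s=s_0$, the functional satisfies (S) for every $k$.*

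*Proof.* Let $\theta_j(f)\in\mathbb R^{N_j}$ be the vector of wavelet coefficients at level $j$, and set $\alpha_j=2^{-j(s+d/2)}$. Fix $j_1>j_0+1$ so large that $N_j\ge8$ for $j\ge j_1$ and $\sum_{j\ge j_1}\alpha_j\sum_i|e_{ji}|\le1/4$.

By the Varshamov–Gilbert bound, there is a code $\mathscr C_j\subset\{-1,1\}^{N_j}$ with $2^{L_j}$ elements, $L_j=\lfloor N_j/8\rfloor$, whose squared Euclidean distances are at least $N_j/2$. Labels $\lambda_j:\mathscr C_j\to\{0,1\}$ will be chosen below. Let $\zeta$ be a smooth function equal to one on $[0,1/32]$ and zero on $[1/16,\infty)$. Set

$$\Psi_j(y)=\sum_{v\in\mathscr C_j}\lambda_j(v)\,\zeta(|y-v|^2/N_j).$$

The summands have disjoint supports, so the $l$-th derivative of $\Psi_j$ has Euclidean operator norm at most $C_lN_j^{-l/2}$. Let $e$ be a wavelet of level $j_0+1$. For a small $\kappa>0$ define

$$\phi(f)=\kappa\int ef+\sum_{j\ge j_1}\alpha_j\Psi_j(\theta_j(f)/\alpha_j).$$

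We have $|\theta_j(g)|\le N_j^{1/2}2^{-j(s_0+d/2)}\|g\|_B$. Hence the $l$-th derivative of the $j$-th summand has norm at most $C_l\alpha_j2^{jl(s-s_0)}$ on $B$. This is summable for $l\le k$, and for all $l$ if $s=s_0$. Thus (S) holds. The gradient of the $j$-th summand has $L_2$-norm $O(N_j^{-1/2})$ and is orthogonal to $e$. Thus $0<\sigma(f)<\infty$.

To verify (R), insert empirical coefficients into the linear term and into the summands with $\alpha_j\ge n^{-1/2}$. The omitted summands total $O(n^{-1/2})$. The empirical coefficient vector at level $j$ has covariance matrix at most $2/n$ times the identity. A second-order Taylor expansion therefore bounds the mean absolute error of the $j$-th summand by

$$C(nN_j)^{-1/2}+C(n\alpha_j)^{-1}.$$

The sum over the retained levels is $O(n^{-1/2})$, uniformly on $\mathscr U$. Markov's inequality gives (R).

Now draw $V_j$ independently and uniformly from $\mathscr C_j$, and consider the random density

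$$f=1+\sum_{j\ge j_1}\alpha_j\sum_iV_{ji}e_{ji}\in\mathscr F .$$

Set $W_j=(V_l)_{l\ne j}$ and $n_j=\lfloor c\alpha_j^{-2}\rfloor$ with $c=(\log2)/64$. The Kullback–Leibler divergence of $f$ from the density with level $j$ deleted is at most $2\alpha_j^2N_j$. Hence the conditional mutual information satisfies

$$I(V_j;X_1,\dots,X_{n_j}\mid W_j)\le2cN_j .$$

Index $\mathscr C_j$ by $\{0,1\}^{L_j}$. The bits of the index of $V_j$ are independent, and $L_j\ge N_j/16$. So one of these bits has conditional mutual information at most $32c=(\log2)/2$ with the sample. Take this bit as the label $\lambda_j$. By Fano's inequality, every guess of $\lambda_j(V_j)$ based on $W_j$ and $X_1,\dots,X_{n_j}$ is wrong with probability at least $1/10$.

At each of our random densities, all $\Psi_j$ have derivative zero, so $\sigma^2(f)\le2\kappa^2$. Choose $\kappa$ so small that a $N(0,2\kappa^2)$ variable exceeds $\sqrt c/2$ in absolute value with probability less than $1/20$. If (4.1) held, dominated convergence would give

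$$\limsup_{j\to\infty}P\big(|T_{n_j}-\phi(f)|\ge\alpha_j/2\big)\le1/20$$

under the joint law of $f$ and the sample. But given $W_j$, the value $\phi(f)$ is a known number plus $\alpha_j\lambda_j(V_j)$. Rounding $T_{n_j}$ would recover the label with error probability eventually below $1/10$, a contradiction. ∎

## 5. Sums of squared observations

In the problem of Frees (1994), the density of a function of $m$ observations at a point typically has the form

$$\phi(f)=\int f(x_1)\cdots f(x_m)\,d\nu(x_1,\dots,x_m),$$

where $\nu$ is a measure on a level set. If $\nu$ is finite, then (S) holds for every $k$ on bounded subsets of every Hölder space. By Corollary 1, it only remains to establish a rate and to evaluate $\rho_n$. We carry this out for $X_1^2+X_2^2$. Replacing $X_i$ by $|X_i|$, we take the observations to be nonnegative.

**Corollary 2.** *Let $0<z<1$, $s>1/4$ and $M>1$. Consider the densities $f\in1+H^s$ on $[0,1]$ with $\|f-1\|_{(1/4)}<M$ and $\min f>1/M$. There is an estimator $\hat\phi_n$ of $p(z)$ that is efficient at each of them and satisfies*

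$$\sqrt{\frac n{\log n}}\big(\hat\phi_n-p(z)\big)\xrightarrow{d}N\Big(0,\frac{v(f)}{2s+1}\Big).$$

*Proof.* Let $\mathscr U\subset1+H^{1/4}$ be defined by the two inequalities, and set $x_0=\sqrt z$. In polar coordinates,

$$\phi(f)=p(z)=\frac12\int_0^{\pi/2}f(x_0\cos\vartheta)f(x_0\sin\vartheta)\,d\vartheta .$$

Thus $\nu$ is a multiple of arc length on a quarter circle, and $\dot\phi_f(g)=\int\psi g$ with

$$\psi(x)=\frac{f(\sqrt{z-x^2})}{\sqrt{z-x^2}}\mathbf 1[x<x_0].$$

We first verify (R). Divide $[0,1]$ into $n$ equal cells. Let $I(x)$ be the cell containing $x$, and let a bar denote averaging over cells. The U-statistic with kernel $G(x,y)=n^2\nu(I(x)\times I(y))$ has mean $\phi(\bar f)$. Since $\|\bar f-f\|_\infty=O(n^{-1/4})$ on $\mathscr U$,

$$\phi(\bar f)-\phi(f)=\int(\psi-\bar\psi)(\bar f-f)+O(n^{-1/2}).$$

On a cell at distance $u\ge1/n$ from $x_0$, the oscillation of $\psi$ is $O(n^{-1/4}u^{-5/8}+n^{-1}u^{-3/2})$. The integral of $\psi$ over the remaining cells is $O(n^{-1/2})$. Hence $\int|\psi-\bar\psi|=O(n^{-1/4})$, and the bias is $O(n^{-1/2})$.

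For the variance, note that $0\le G\le Cn$, so $EG^2(X_1,X_2)=O(n)$. Moreover,

$$EG(x,X_2)\le C\min\big(\sqrt n,|x_0-x|^{-1/2}\big).$$

The variance of the U-statistic is therefore $O(\log n/n)$, uniformly on $\mathscr U$. This proves (R).

We now evaluate $\rho_n(f)$. Set $b=n^{-1/(2s+1)}$. If $|g|_{n,f}\le1$, then summing (2.2) over the levels gives $\|g\|_\infty=O(b^s)$. The interval $[x_0-b,x_0]$ thus contributes $O(b^{s+1/2})=O(n^{-1/2})$ to $\int\psi g$. Since $\psi^2(x)f(x)\sim v(f)/(x_0-x)$ as $x\uparrow x_0$, the Cauchy–Schwarz inequality on $[0,x_0-b]$ gives

$$n\rho_n^2(f)\le(1+o(1))\,v(f)\log(1/b).$$

For the reverse inequality, take a smooth $\xi$ equal to zero on $(-\infty,1]$ and one on $[2,\infty)$. Set $u_b(x)=(x_0-x)^{-1/2}\xi((x_0-x)/b)$ for $x<x_0$ and $u_b(x)=0$ otherwise, and let $g=u_b-\int u_b$. The $l$-th derivative of $u_b$ is $O(b^{-l-1/2})$, so $\|g\|_{(s)}=O(b^{-s-1/2})=O(\sqrt n)$. It follows that

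$$|g|_{n,f}^2\sim\frac{n\log(1/b)}{f(x_0)},\qquad \int\psi g\sim\frac{f(0)\log(1/b)}{\sqrt{2x_0}} .$$

Hence $n\rho_n^2(f)\sim v(f)\log n/(2s+1)$. This is slowly varying, and Corollary 1 applies. ∎

Schick and Wefelmeyer (2009) observed that the asymptotic variance of the local U-statistic depends on the rate of the bandwidth. Corollary 2 identifies the smallest variance of a regular estimator at each Hölder order above $1/4$. It does not contradict the efficiency of (1.1) in the model of bounded variation, because the least favorable submodel used there is not contained in a Hölder class.
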